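# LOWER BOUNDS FOR THE LENGTH OF APPROXIMATE SOLUTION PATHS TO AFFINE MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider affine monotone variational inequalities on compact convex sets, with data depending affinely on a parameter in $[0,1]$. Their $\epsilon$-solution mappings are known to be Lipschitz with constant $O(1/\epsilon)$. We show that neither averaging over the parameter nor choosing the best selection gives a smaller exponent valid in all dimensions. In $\mathbb R^n$, $n\ge 9$, we construct uniquely solvable problems for which every path of $\epsilon$-solutions has length at least $c\epsilon^{-\kappa_n}$ for small $\epsilon$, where $\kappa_n\ge\max\{0.51,\,1-Cn^{-1/3}\log n\}$. We also prove the upper bound $O(\epsilon^{-1+1/n})$. In Hilbert space we obtain an exact criterion: a nonincreasing function of $\epsilon\in(0,1]$ is a lower bound for the shortest path length of some such problem if and only if it is integrable.

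2020 *Mathematics Subject Classification*: 49J40, 49K40, 90C31, 90C33.

*Key words and phrases*: Parametric variational inequalities, Equilibrium problems, Approximate solution path, Hausdorff metric, Lower bounds.

## 1. INTRODUCTION

Approximate solutions of convex problems are more stable than exact ones. For minimization problems this was quantified by Attouch and Wets [4]. In [13], Li, Li and Chen proved that the $\epsilon$-solution mapping of a parametric equilibrium problem on a compact convex set is Lipschitz in the Hausdorff metric, provided that the bifunction is concave and upper semicontinuous in its first variable and Lipschitz in the parameter. They applied this to convex optimization and to affine monotone variational inequalities. Hölder and vector versions can be found in [1, 2].

On a parameter interval, the argument of [13] gives a Lipschitz constant of order $1/\epsilon$. This order is easily attained near one parameter value. For instance, the $\epsilon$-minimizers of $\mu x$ over $[0,1]$ form the interval $[0,\min\{1,\epsilon/\mu\}]$. However, that interval travels a total distance less than one. Such examples do not tell us whether the factor $1/\epsilon$ is needed at typical parameters when the data depend smoothly on the parameter, or whether a good selection can avoid it.

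For optimization problems a good selection does avoid it. In [8], Giesen, Müller, Laue and Swiercy constructed piecewise constant $\epsilon$-solution paths with $O(\epsilon^{-1/2})$ pieces for concavely parameterized problems, and showed that this number is optimal; see also [14, 15]. On a bounded set these paths have length $O(\epsilon^{-1/2})$. We know of no corresponding results for the variational inequalities of [13, Corollary 3.2].

The purpose of this paper is to show that these variational inequalities behave very differently. Our examples have the operator $(A+\mu B)x$, with $A$ and $B$ skew-symmetric. For every $\kappa<1$ we find one finite-dimensional problem in which all $\epsilon$-solution paths have length at least of order $\epsilon^{-\kappa}$, on every parameter interval. The exponent $1/2$ is already exceeded in $\mathbb R^9$.

We also determine what can be gained over $1/\epsilon$. For equilibrium problems that are affine in the parameter, with a coefficient Lipschitz in the first variable, one gains a factor $\epsilon^{1/n}$ in dimension $n\ge2$. In a Hilbert space, the Hausdorff length of the solution mapping is $o(1/\epsilon)$, and the length of a shortest path is an integrable function of $\epsilon$. Both Hilbert space statements are best possible. The exact exponent in dimension $n$ is not determined.

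The upper bounds are proved in Section 2. The examples, which are the main results, are constructed in Section 3.

## 2. LENGTH OF AN APPROXIMATE SOLUTION MAPPING TO (PSEP)

Let $E$ be a compact convex set of diameter $\rho>0$ in a normed space $X$. For $\mu\in[0,1]$ and $\epsilon\ge0$, let $S_\epsilon(\mu)$ be the set of all $x\in E$ satisfying

$$\text{(PSEP)}\qquad f(x,y,\mu)+\epsilon\ge0,\qquad\forall y\in E.$$

The following conditions are assumed in this section:

(i) $f(\cdot,y,\mu)$ is concave and upper semicontinuous for all $y$ and $\mu$;

(ii) $S_0(\mu)\ne\emptyset$ for all $\mu$;

(iii) $f(x,y,\mu)=f_0(x,y)+\mu f_1(x,y)$, where $|f_1|\le\ell$ and every $f_1(\cdot,y)$ is $\Lambda$-Lipschitz.

The length $\operatorname{var}(p,I)$ of a map $p$ on an interval $I$ is the supremum of $\sum_i\|p(\mu_i)-p(\mu_{i-1})\|$ over finite increasing sequences in $I$. For set-valued maps we use the Hausdorff metric $H$ in this sum. An *$\epsilon$-solution path* is a map $p$ with $p(\mu)\in S_\epsilon(\mu)$ for all $\mu\in[0,1]$. Jumps are allowed, and they count towards the length. Put

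$$V(\epsilon)=\operatorname{var}(S_\epsilon,[0,1]),\qquad L(\epsilon)=\inf\{\operatorname{var}(p,[0,1]): p\text{ is an $\epsilon$-solution path}\}.$$

We shall work with the gap function

$$G(x,\mu)=\max\Big\{0,\ \sup_{y\in E}\big(-f(x,y,\mu)\big)\Big\}\in[0,\infty].$$

It is convex and lower semicontinuous in $x$, and $G(x,\nu)\le G(x,\mu)+\ell|\nu-\mu|$. The sets $S_\epsilon(\mu)=\{x\in E:G(x,\mu)\le\epsilon\}$ are nonempty and compact.

The first lemma records the estimate of [13], together with a standard selection argument (cf. [10]).

**Lemma 2.1.** *Let $\epsilon>0$ and $\delta\ge0$. If $G(x,\mu)\le\epsilon+\delta$, then $d(x,S_\epsilon(\mu))\le\rho\delta/\epsilon$. Moreover, $S_\epsilon$ is $(\rho\ell/\epsilon)$-Lipschitz, and*

$$L(\epsilon)\le V(\epsilon)\le\rho\ell/\epsilon. \tag{1}$$

*Proof.* If $x_0\in S_0(\mu)$, then $(\epsilon x+\delta x_0)/(\epsilon+\delta)\in S_\epsilon(\mu)$ by convexity. This proves the first assertion. Taking $\delta=\ell|\nu-\mu|$ gives the Lipschitz property and the second inequality in (1).

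For the first inequality, start at a point of $S_\epsilon(0)$ and pass successively to a nearest point of $S_\epsilon(j/N)$, $j=1,\dots,N$. The resulting polygonal curves are $(\rho\ell/\epsilon)$-Lipschitz and have length at most $V(\epsilon)$. As $N\to\infty$, a subsequence converges uniformly to an $\epsilon$-solution path of length at most $V(\epsilon)$. ■

**Lemma 2.2.** *Let $x_0,x_1\in E$ and $\mu_0,\mu_1\in[0,1]$. For $0<t<1$, put $x_t=(1-t)x_0+tx_1$ and $\mu_t=(1-t)\mu_0+t\mu_1$. Then*

$$G(x_t,\mu_t)\le(1-t)G(x_0,\mu_0)+tG(x_1,\mu_1)+\Lambda t(1-t)|\mu_1-\mu_0|\,\|x_1-x_0\|. \tag{2}$$

*Proof.* By (i) and (iii), for every $y\in E$,

$$\begin{aligned}f(x_t,y,\mu_t)&\ge(1-t)f(x_0,y,\mu_t)+tf(x_1,y,\mu_t)\\&=(1-t)f(x_0,y,\mu_0)+tf(x_1,y,\mu_1)\\&\quad+t(1-t)(\mu_1-\mu_0)\big(f_1(x_0,y)-f_1(x_1,y)\big).\end{aligned}$$

The Lipschitz property of $f_1(\cdot,y)$ now gives (2). ■

**Theorem 2.1.** *Suppose that (i)–(iii) hold. Then $\epsilon V(\epsilon)\to0$ as $\epsilon\to0$. If $X$ has finite dimension $n\ge2$, then*

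$$V(\epsilon)\le4\rho\ell+30\rho(1+\rho\Lambda)\,\epsilon^{-1+1/n},\qquad\forall\epsilon\in(0,1]. \tag{3}$$

*Proof.* Let $N=\lceil1/\epsilon\rceil$, $I_j=[(j-1)/N,j/N]$ and $F_j=\bigcup_{\mu\in I_j}S_\epsilon(\mu)$. By Lemma 2.1, the first two and the last two intervals together contribute at most $4\rho\ell$ to $V(\epsilon)$. For $3\le j\le N-2$, put

$$\delta_j^+=\sup_{x\in F_j}d\Big(x,\bigcup_{i\ge j+2}F_i\Big),\qquad\delta_j^-=\sup_{x\in F_j}d\Big(x,\bigcup_{i\le j-2}F_i\Big),\qquad\delta_j=\max\{\delta_j^+,\delta_j^-\}.$$

Let $\mu<\nu$ belong to $I_j$ and let $x\in S_\epsilon(\mu)$. Take any $x'\in S_\epsilon(\mu')$ with $\mu'\in I_i$, $i\ge j+2$. Apply (2) to these two points with $t=(\nu-\mu)/(\mu'-\mu)\le N(\nu-\mu)$, and then apply Lemma 2.1. We obtain

$$d(x,S_\epsilon(\nu))\le t\|x-x'\|+\frac{\rho\Lambda}{\epsilon}(\nu-\mu)\|x-x'\|\le(1+\rho\Lambda)N(\nu-\mu)\|x-x'\|.$$

Taking the infimum over $x'$, we may replace the last norm by $\delta_j^+$. The same argument with the direction of the parameter reversed bounds the distance from points of $S_\epsilon(\nu)$ to $S_\epsilon(\mu)$ in terms of $\delta_j^-$. Hence

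$$\operatorname{var}(S_\epsilon,I_j)\le(1+\rho\Lambda)\delta_j.$$

Let $P(r)<\infty$ be the largest number of points of $E$ with mutual distances greater than $r$. For each $j$ with $\delta_j^+>r$, choose a point of $F_j$ at distance greater than $r$ from $\bigcup_{i\ge j+2}F_i$. The points chosen for indices of equal parity have mutual distances greater than $r$. Treating $\delta_j^-$ in the same way, we see that $\delta_j>r$ for at most $4P(r)$ indices. Therefore

$$V(\epsilon)\le4\rho\ell+(1+\rho\Lambda)\int_0^\rho\min\{N,4P(r)\}\,dr.$$

The integral is $o(N)$ by dominated convergence.

In dimension $n$, comparison of volumes gives $P(r)\le(3\rho/r)^n$ for $r\le\rho$. Splitting the integral at $r=3\rho N^{-1/n}$ bounds it by $15\rho N^{1-1/n}$. Since $N\le2/\epsilon$, (3) follows. ■

In a Hilbert space, shortest paths satisfy a stronger estimate, which is independent of the dimension. Its proof uses adaptive dyadic subdivision in the manner of Birman and Solomyak [5].

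**Theorem 2.2.** *Suppose that (i)–(iii) hold and that $X$ is a Hilbert space. Then*

$$\int_0^1L(\epsilon)\,d\epsilon\le C, \tag{4}$$

*where $C$ depends only on $\rho$, $\ell$ and $\Lambda$.*

*Proof.* We may assume that $0\in E$. Fix an integer $N\ge1$. For $0\le k\le N$, partition $[0,1]$ into consecutive disjoint intervals $I_{k,j}$, $1\le j\le2^k$, of length $2^{-k}$ and with midpoints $c_{k,j}$. Choose $x_{N,j}\in S_0(c_{N,j})$ and define

$$x_{k,j}=\tfrac12(x_{k+1,2j-1}+x_{k+1,2j})\quad(k<N),\qquad\gamma_{k,j}=2^kG(x_{k,j},c_{k,j}).$$

For a sequence $a$ at level $k$, write $|a|_k=(2^{-k}\sum_j\|a_j\|^2)^{1/2}$. Let $\Delta a$ be its sequence of consecutive differences, and put $D_k=|\Delta x_k|_k$.

(a) We first prove two square-sum estimates. Let $\hat x_k$ be the sequence at level $k+1$ obtained by repeating each entry of $x_k$ twice, and let $d_k=|x_{k+1}-\hat x_k|_{k+1}$. By the parallelogram law, $d_k^2=|x_{k+1}|_{k+1}^2-|x_k|_k^2$. Hence $\sum_kd_k^2\le\rho^2$.

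Since $|\Delta\hat x_k|_{k+1}=D_k/\sqrt2$ and $\Delta$ has norm at most 2, we have

$$D_0=0,\qquad D_{k+1}\le D_k/\sqrt2+2d_k.$$

Moreover, (2) with $t=1/2$ gives

$$\gamma_{k,j}\le\tfrac14(\gamma_{k+1,2j-1}+\gamma_{k+1,2j})+\tfrac\Lambda8\|x_{k+1,2j}-x_{k+1,2j-1}\|.$$

Thus $|\gamma_k|_k\le\frac12|\gamma_{k+1}|_{k+1}+\frac\Lambda4d_k$, and $\gamma_N=0$. Applying Minkowski's inequality to these two recursions, we get

$$\sum_kD_k^2\le49\rho^2,\qquad\sum_k|\gamma_k|_k^2\le\Lambda^2\rho^2. \tag{5}$$

(b) Let $p_k$ be the piecewise affine interpolant with $p_k(c_{k,j})=x_{k,j}$, extended as a constant beyond the first and last midpoints. For $I=I_{k,j}$ with $k<N$, set

$$e_I=|I|^{-1}\sup_{\mu\in I}G(p_k(\mu),\mu)+\operatorname{var}(p_k,I)+\operatorname{var}(p_{k+1},I).$$

By (2), the first term is at most

$$\sum_{|i-j|\le1}\big(\gamma_{k,i}+\Lambda\|x_{k,i}-x_{k,j}\|\big),$$

with an additional $\ell$ if $j\in\{1,2^k\}$. The second term is bounded by the sum of the norms of the entries $j-1,j$ of $\Delta x_k$. The third is bounded in the same way by the entries $2j-2,2j-1,2j$ of $\Delta x_{k+1}$. Here nonexistent entries are omitted.

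Each entry is used a bounded number of times, so (5) yields

$$\sum_I|I|e_I^2\le C_1\sum_{k<N}\big(|\gamma_k|_k^2+D_k^2+D_{k+1}^2+2^{-k}\big)\le C_2, \tag{6}$$

where $C_1$ and $C_2$ depend only on $\rho,\ell,\Lambda$.

(c) Let $\epsilon>\ell2^{-N}$. Start with the constant map $p_0$ and the partition $\{[0,1]\}$. As long as the partition contains an interval $I$ of level $k<N$ with $|I|e_I>\epsilon$, replace $p_k$ by $p_{k+1}$ on $I$ and bisect $I$.

The maps $p_k$ and $p_{k+1}$ agree at the midpoint of $I$, so they differ by at most $e_I$ on $I$. Such a step therefore increases the total length by at most $3e_I$: at most $e_I$ inside $I$ and $e_I$ at each end.

The final map is an $\epsilon$-solution path. Indeed, on a final interval of level less than $N$, its gap is at most $|I|e_I\le\epsilon$. On an interval of level $N$, convexity gives $G(p_N(\mu),\mu)\le\ell2^{-N}$. Consequently,

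$$L(\epsilon)\le3\sum_{I:\ |I|e_I>\epsilon}e_I.$$

The function $L$ is nonincreasing, hence measurable. Integrating and using (6), we obtain $\int_{\ell2^{-N}}^\infty L(\epsilon)\,d\epsilon\le3C_2$. Letting $N\to\infty$ proves (4). ■

## 3. LOWER BOUNDS FOR VARIATIONAL INEQUALITIES

From now on, $S_\epsilon(\mu)$ is the set of all $x\in E$ satisfying

$$\text{(PVI)}\qquad\langle g(x,\mu),y-x\rangle+\epsilon\ge0,\qquad\forall y\in E.$$

Here $g(x,\mu)=g_0(x)+\mu g_1(x)$, the maps $g_0,g_1:X\to X^*$ are continuous and affine, and $g(\cdot,\mu)$ is monotone for $\mu\in[0,1]$.

These problems satisfy the hypotheses of [13, Corollary 3.2], and they satisfy (i)–(iii). Indeed, monotonicity gives concavity in $x$, and (iii) holds because $E$ is bounded. Condition (ii) follows from Fan's inequality [7], since the bifunction is continuous, is affine in $y$ and vanishes for $y=x$.

We call (PVI) *skew* if $g(x,\mu)=(A+\mu B)x$ with bounded skew-symmetric operators $A$ and $B$. It then reads $\langle g(x,\mu),y\rangle\ge-\epsilon$ for all $y\in E$.

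All our examples come from one construction. Let $Z$ be $\mathbb C^d$ or a complex $L^2$ space, regarded as a real Hilbert space. Let $\omega(u,v)=\operatorname{Im}\sum_j\bar u_jv_j$, with an integral in place of the sum in the second case. Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. On $Y=Z\times Z\times\mathbb F$, define $T_\mu$ by

$$\langle T_\mu(u,v,w),(u',v',w')\rangle=2\mu\,\omega(u',u)-\omega(v',u)-\omega(u',v).$$

This operator is bounded, skew-symmetric and affine in $\mu$. Given continuous maps $U:[0,1]\to Z$ and $W:[0,1]\to\mathbb F$, put

$$\Phi(s,t)=\omega(U(s),U(t)),\qquad\Gamma(t)=(U(t),tU(t),W(t)),\qquad Q=\overline{\operatorname{conv}}\,\Gamma([0,1]).$$

The set $Q$ is compact. It consists of the integrals $\int\Gamma\,d\sigma$, where $\sigma$ is a probability measure on $[0,1]$.

**Lemma 3.1.** *Suppose that $\Phi(s,t)\ge0$ whenever $s<t$. If $\sigma$ is a finite nonnegative measure and $x=\int\Gamma\,d\sigma$, then*

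$$\langle T_\mu\Gamma(\mu),x\rangle=-\langle T_\mu x,\Gamma(\mu)\rangle=\int(t-\mu)\Phi(\mu,t)\,d\sigma(t)\ge0. \tag{7}$$

*Proof.* By definition, $\langle T_\mu\Gamma(t),\Gamma(s)\rangle=(2\mu-s-t)\Phi(s,t)$. Set $s=\mu$ and integrate. The integrand in (7) is nonnegative because $\Phi$ is antisymmetric. ■

Thus $\Gamma(\mu)$ is an exact solution on $Q$, and a large kernel $\Phi$ forces the measure representing an $\epsilon$-solution to concentrate near $\mu$. The kernel $t-s$ corresponds to minimizing $(t-\mu)^2$ and gives concentration at scale $\epsilon^{1/2}$. To approach the scale $\epsilon$, we need kernels that behave almost like $\operatorname{sign}(t-s)$.

### 3.1. Euclidean Spaces

The difficulty is that $\Phi$ must now have finite rank. The next lemma stores infinitely many frequencies in one complex coordinate. One further coordinate cancels most of their interference.

**Lemma 3.2.** *Let $K>1$, $0<q<1$ and $\xi_1,\dots,\xi_m>0$. Put $\eta=2q/(1-q)$ and*

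$$\psi(v)=\frac1m\sum_{j=1}^m\big(\sin(\xi_jv)-\eta\min\{2,\xi_jv\}\big).$$

*Then there is a continuous map $U:[0,1]\to\mathbb C^{m+1}$ such that*

$$\Phi(s,t)\ge\sum_{k\ge0}q^{2k}\psi\big(K^k(t-s)\big),\qquad 0\le s<t\le1. \tag{8}$$

*Proof.* For $t\in\mathbb R$, put

$$e_k(t)=e^{iK^kt},\qquad z(t)=\sum_{k\ge0}q^ke_k(t),\qquad\Pi(t)=\sum_{0\le k<l}q^{k+l}\,\overline{e_k(t)}\,e_l(t).$$

Both series converge absolutely and uniformly. Multiplying out, we find

$$\begin{aligned}\overline{z(s)}z(t)-\Pi(t)-\overline{\Pi(s)}={}&\sum_kq^{2k}e^{iK^k(t-s)}\\&+\sum_{k<l}q^{k+l}\Big[\big(\overline{e_k(s)}-\overline{e_k(t)}\big)e_l(t)+\overline{e_l(s)}\big(e_k(t)-e_k(s)\big)\Big].\end{aligned}$$

For $s<t$, the last sum has modulus at most $\eta\sum_kq^{2k}\min\{2,K^k(t-s)\}$. Hence

$$\begin{aligned}&\operatorname{Im}\big(\overline{z(s)}z(t)\big)+\operatorname{Im}\Pi(s)-\operatorname{Im}\Pi(t)\\&\qquad\ge\sum_kq^{2k}\big(\sin(K^k(t-s))-\eta\min\{2,K^k(t-s)\}\big).\end{aligned} \tag{9}$$

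Define $\zeta(t)=m^{-1}\sum_j\operatorname{Im}\Pi(\xi_jt)$ and

$$U(t)=\big(m^{-1/2}z(\xi_1t),\ \dots,\ m^{-1/2}z(\xi_mt),\ 1-i\zeta(t)\big).$$

The last coordinate contributes $\zeta(s)-\zeta(t)$ to $\Phi(s,t)$. Averaging (9) over the pairs $(\xi_js,\xi_jt)$ therefore gives (8). ■

**Lemma 3.3.** *Suppose that one of the following holds:*

(a) *$m=400\tau^3$ and $\theta=2\tau^{-1}\log(100\tau)$, where $\tau\ge4$ is an integer;*

(b) *$m=1$ and $\theta=1-\log2/\log20000$, so that $\theta<0.94$.*

*Then there are a constant $c_0>0$ and a continuous map $U:[0,1]\to\mathbb C^{m+1}$ such that*

$$\Phi(s,t)\ge c_0(t-s)^\theta,\qquad0\le s<t\le1. \tag{10}$$

*Proof.* We apply Lemma 3.2. In both cases, write $u=t-s$ and let $k\ge0$ be the integer with $1/K<K^ku\le1$.

(a) Take $K=e^\tau$ and $q=1/(100\tau)$. Then $q^2=K^{-\theta}$ and $2\eta\le0.05/\tau$. Choose the $\xi_j$ independently with density $1/(\tau\xi)$ on $[1,K]$. The function $\chi(v)=m^{-1}\sum_j\sin(\xi_jv)$ is $K$-Lipschitz, and

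$$\mathbb E\chi(v)=\frac{\operatorname{Si}(Kv)-\operatorname{Si}(v)}{\tau},\qquad\operatorname{Si}(v)=\int_0^v\frac{\sin r}r\,dr.$$

We have $\operatorname{Si}(v)\le v$. The minimum of $\operatorname{Si}$ on $[1,\infty)$ is $\operatorname{Si}(1)>0.9$, and its minimum on $[\pi,\infty)$ is $\operatorname{Si}(2\pi)>1.4$. Considering $v\le1/2$ and $v>1/2$ separately, we get $\mathbb E\chi(v)\ge0.4/\tau$ on $[1/K,1]$.

By Hoeffding's inequality [11], the mean of $m$ independent variables with values in $[-1,1]$ falls more than $a$ below its expectation with probability at most $e^{-ma^2/2}$. Thus, for fixed $v\in[1/K,1]$, the event $\chi(v)<0.3/\tau$ has probability at most $e^{-2\tau}$.

The interval $[1/K,1]$ has a $1/(10K\tau)$-net with at most $10K\tau$ points, and $10K\tau e^{-2\tau}=10\tau e^{-\tau}<1$. So we can fix the $\xi_j$ in such a way that $\chi\ge0.3/\tau$ on the net. Then $\chi\ge0.2/\tau$ on the whole interval.

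For this choice, $\psi\ge0.15/\tau$ on $[1/K,1]$. Also $\psi\ge0$ on $[0,1/K]$, because $\xi_jv\le1$ there, and $\psi\ge-2$ on $[0,\infty)$. The terms of (8) preceding the $k$th are therefore nonnegative, and

$$\Phi(s,t)\ge q^{2k}\Big(\frac{0.15}\tau-\frac{2q^2}{1-q^2}\Big)\ge\frac{K^{-k\theta}}{10\tau}\ge\frac{u^\theta}{10\tau}.$$

(b) Take $\xi_1=1$, $K=20000$ and $q=0.01$. Then $q^2K=2$ and $\eta<0.021$. On $[0,1]$ we have $\psi(v)\ge0.8v$. On $[0,\infty)$ we have $\psi(v)\ge-2$ and $\psi(v)\ge-(1/\pi+\eta)v\ge-0.35v$.

Put $v=K^{k+1}u>1$. Estimating separately the $k$th term of (8), the next term and the remaining tail, we obtain

$$\Phi(s,t)\ge q^{2k+2}\Big(0.4v-0.35v-\frac{2q^2}{1-q^2}\Big)\ge0.04\,q^{2k+2}v=0.04\cdot2^{k+1}u.$$

Since $2^{k+1}=(K^{k+1})^{1-\theta}\ge u^{\theta-1}$, (10) follows. ■

**Remark 3.1.** The correction $\Pi$ is a paraproduct, of the kind used in pathwise integration [9]. The random choice of frequencies in (a) is in the spirit of Bourgain's construction of small sine sums [6]. The kernel $\Phi$ can be read as the vertical increment of a curve in a Heisenberg group. Rough vertical curves were studied by Kozhevnikov [12] and by Antonelli and Young [3], whose curves of Hausdorff dimension greater than two exhibit the phenomenon behind (b). What we need beyond this is an arbitrarily small $\theta$, with a dimension polynomial in $1/\theta$.

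**Theorem 3.1.** *There is an absolute constant $C$ with the following property. For every $n\ge9$ there exist a skew (PVI) on a compact convex set $E\subset\mathbb R^n$, a constant $c>0$ and an exponent*

$$\kappa_n\ge\max\{0.51,\ 1-Cn^{-1/3}\log n\}$$

*such that:*

(a) *$S_0(\mu)$ is a singleton for every $\mu\in[0,1]$;*

(b) *for all sufficiently small $\epsilon>0$ and every $\mu\in[0,1]$, there is $\nu\in[0,1]\setminus\{\mu\}$ with*

$$\|x-x'\|\ge c\,\epsilon^{-\kappa_n}|\mu-\nu|,\qquad\forall x\in S_\epsilon(\mu),\ \forall x'\in S_\epsilon(\nu);$$

(c) *for every closed interval $I\subset[0,1]$ and all sufficiently small $\epsilon>0$ (depending on $|I|$), every $\epsilon$-solution path $p$ satisfies*

$$\operatorname{var}(p,I)\ge c\,|I|\,\epsilon^{-\kappa_n}.$$

*Proof.* Let $m$, $\theta$ and $U$ be as in Lemma 3.3. We first obtain any prescribed exponent $0<\kappa<1/(1+\theta)$ in dimension $4m+5$. Write $\kappa=(1-\beta)/(1+\theta)$ with $0<\beta<1$.

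Take $\mathbb F=\mathbb R$ and the Weierstrass function

$$W(t)=\sum_{k\ge0}D^{-k\beta}\cos(D^kt),$$

where $D>1$ is so large that $\pi/(D^{1-\beta}-1)+2/(D^\beta-1)\le1$. This function is $\beta$-Hölder, since the increment of its $k$th term is at most $D^{-k\beta}\min\{2,D^k|t-s|\}$.

Let $J$ be a closed interval of length $h\in(0,1]$, and let $k$ be the least integer with $2\pi D^{-k}\le h$. Then $J$ contains two consecutive multiples of $\pi D^{-k}$. Between them the $k$th term changes by $2D^{-k\beta}$, while all the other terms together change by at most $D^{-k\beta}$. Hence

$$\max_JW-\min_JW\ge c_1h^\beta,\qquad c_1=(2\pi D)^{-\beta}. \tag{11}$$

Now let $E=Q\subset\mathbb R^{4m+5}$ and $g(x,\mu)=T_\mu x$. By (7), $\Gamma(\mu)\in S_0(\mu)$. If $x=\int\Gamma\,d\sigma\in S_\epsilon(\mu)$, then testing (PVI) with $y=\Gamma(\mu)$ and using (7) and (10) gives

$$c_0\int|t-\mu|^{1+\theta}\,d\sigma(t)\le\epsilon.$$

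For $\epsilon=0$ this forces $x=\Gamma(\mu)$, which proves (a). For $\epsilon>0$, put $\lambda=\epsilon^{1/(1+\theta)}$. By Jensen's inequality and the Hölder property of $W$, the last coordinate $w(x)=\int W\,d\sigma$ satisfies

$$|w(x)-W(\mu)|\le C_1\lambda^\beta, \tag{12}$$

with $C_1$ independent of $x$, $\mu$ and $\epsilon$.

Fix $M$ with $c_1M^\beta\ge8C_1$, and let $\epsilon$ be so small that $h=M\lambda\le1$. Let $J\subset[0,1]$ be a closed interval of length $h$ and let $\mu\in J$. By (11), there is $\nu\in J$ with $|W(\nu)-W(\mu)|\ge c_1h^\beta/2$. By (12),

$$\|x-x'\|\ge\frac{c_1h^\beta}4=\frac{c_1M^{\beta-1}}4\,h\,\epsilon^{-\kappa},\qquad\forall x\in S_\epsilon(\mu),\ \forall x'\in S_\epsilon(\nu). \tag{13}$$

This proves (b). If $h\le|I|$, then $I$ contains at least $|I|/(2h)$ such intervals with disjoint interiors. Summing (13) over them proves (c).

It remains to choose the parameters. Adding zero coordinates increases the dimension without affecting (a)–(c). Since $0.51<1/1.94$, Lemma 3.3(b) gives the exponent $0.51$ for all $n\ge9$. For large $n$, use Lemma 3.3(a) with $\tau=\lfloor((n-5)/1600)^{1/3}\rfloor$, and take

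$$\kappa_n=1-\theta=1-O(n^{-1/3}\log n).$$

Enlarging $C$ covers the finitely many remaining values of $n$. ■

**Remark 3.2.** A path in $E$ consisting of $N$ affine pieces has length at most $2N\rho$, even if it is discontinuous. So in Theorem 3.1 every piecewise affine $\epsilon$-solution path has at least $c\epsilon^{-\kappa_n}/(2\rho)$ pieces. The bound $O(\epsilon^{-1/2})$ of [8] therefore does not extend to affine monotone variational inequalities, even with affine pieces in place of constant ones.

**Remark 3.3.** Let $\kappa_n^*$ be the infimum of all $\kappa$ such that $L(\epsilon)=O(\epsilon^{-\kappa})$ for every (PVI) in $\mathbb R^n$. Theorems 2.1 and 3.1 give

$$n^{-1}\le1-\kappa_n^*\le Cn^{-1/3}\log n,\qquad n\ge9,$$

and the same bounds hold with $V$ in place of $L$. We have not found the correct power of $n$. Our sets $E$ are convex hulls of rough curves, and no lower bound is claimed for a fixed polytope.

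### 3.2. Hilbert Spaces

In infinite dimensions the possible lower bounds can be described exactly.

**Theorem 3.2.** *Let $R:(0,1]\to[0,\infty)$ be nonincreasing.*

(a) *There is a (PVI) in a Hilbert space with $L(\epsilon)\ge R(\epsilon)$ for all $\epsilon\in(0,1]$ if and only if*

$$\int_0^1R(\epsilon)\,d\epsilon<\infty.$$

(b) *There is a (PVI) in a Hilbert space with $V(\epsilon)\ge R(\epsilon)$ for all $\epsilon\in(0,1]$ if and only if $\epsilon R(\epsilon)\to0$ as $\epsilon\to0$.*

*In both cases the problem can be chosen skew, on a compact convex subset of a separable Hilbert space.*

*Proof.* Necessity follows from Theorems 2.2 and 2.1, respectively. For sufficiency, put

$$r_k=2^{-k}R(2^{-k-1})+2^{-k/2},\qquad k\ge0.$$

It is enough to prove the lower bound $2^kr_k$ whenever $0<\epsilon\le2^{-k}$.

Take $Z=L^2((0,\infty),e^{-\xi}d\xi)$ and $\mathbb F=\mathbb C$. For numbers $\lambda_k>0$ to be chosen, let

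$$U_k(t)(\xi)=e^{i\xi t/\lambda_k},\qquad W_k(t)=e^{it/\lambda_k}.$$

Let $\Phi_k$, $\Gamma_k$ and $Q_k$ be the associated objects, so that $\|\Gamma_k(t)\|\le\sqrt3$. With $u=(t-s)/\lambda_k$, we have

$$\Phi_k(s,t)=\int_0^\infty e^{-\xi}\sin(\xi u)\,d\xi=\frac u{1+u^2}.$$

Since $|e^{iu}-1|^2\le\min\{u^2,4\}\le5u^2/(1+u^2)$, it follows that

$$(t-s)\Phi_k(s,t)\ge\frac{\lambda_k}5|W_k(t)-W_k(s)|^2. \tag{14}$$

Let $\mathcal Y$ be the Hilbert sum of copies $Y_0,Y_1,\dots$ of $Y$. Regard $Q_k$ as a subset of $Y_k$, and let $T_\mu$ act on each summand. For positive sequences with $\sum a_k^2<\infty$ and $b_k\to0$, the sets

$$E_1=\{x\in\mathcal Y:x_k\in a_kQ_k\ \ \forall k\},\qquad E_2=\overline{\operatorname{conv}}\Big(\{0\}\cup\bigcup_kb_kQ_k\Big)$$

are convex and compact.

(a) If $R$ is integrable, then $\sum r_k<\infty$. Choose

$$b_k=\Big(\sum_{j\ge k}r_j\Big)^{1/2},\qquad a_k=64\Big(\frac{r_k}{b_k}\Big)^{1/2},\qquad\lambda_k=\frac{20\cdot2^{-k}}{a_kb_k}.$$

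Then $b_k\to0$, and $\sum a_k^2<\infty$ because $r_k/b_k\le2(b_k-b_{k+1})$. Also $a_kb_k\ge64r_k^{3/4}\ge64\cdot2^{-k}$, so $\pi\lambda_k\le1$.

On $E=E_1\times E_2$, consider the skew operator

$$g((x,y),\mu)=(T_\mu y,T_\mu x).$$

Let $\epsilon\le2^{-k}$ and $(x,y)\in S_\epsilon(\mu)$. Test (PVI) with $x'=(a_j\Gamma_j(\mu))_j\in E_1$ and $y'=b_k\Gamma_k(\mu)\in E_2$. By (7), the inequality $\langle T_\mu y,x'\rangle\le0$ holds for the points generating $E_2$, hence for every $y\in E_2$. Therefore $\langle T_\mu x,y'\rangle\ge-\epsilon$.

Write $x_k=a_k\int\Gamma_k\,d\sigma$ with a probability measure $\sigma$. From (7) and (14),

$$\int|W_k(t)-W_k(\mu)|^2\,d\sigma(t)\le\frac{5\epsilon}{a_kb_k\lambda_k}\le\frac14.$$

So the last coordinate of $x_k$ lies within $a_k/2$ of $a_kW_k(\mu)$. Since $W_k(\mu+\pi\lambda_k)=-W_k(\mu)$, every $\epsilon$-solution path moves by at least $a_k$ between parameters at distance $\pi\lambda_k$. Thus

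$$L(\epsilon)\ge a_k\Big\lfloor\frac1{\pi\lambda_k}\Big\rfloor\ge\frac{2^ka_k^2b_k}{40\pi}\ge2^kr_k.$$

(b) If $\epsilon R(\epsilon)\to0$, then $r_k\to0$. Choose $b_k=8r_k^{1/3}$ and $\lambda_k=20\cdot2^{-k}/b_k^2$. Again $\pi\lambda_k\le1$. Let $E=E_2$ and $g(y,\mu)=T_\mu y$. By (7), $b_k\Gamma_k(\mu)\in S_0(\mu)$ for all $k$.

Let $\epsilon\le2^{-k}$, $\nu=\mu+\pi\lambda_k\le1$ and $y\in S_\epsilon(\nu)$. We can write $y_k=b_k\int\Gamma_k\,d\sigma$, where $\sigma$ is a nonnegative measure of mass at most one. Testing with $b_k\Gamma_k(\nu)$ and using (7) and (14), we get $\int|W_k(t)-W_k(\nu)|^2d\sigma(t)\le1/4$. Hence

$$\operatorname{Re}\Big(\overline{W_k(\nu)}\int W_k\,d\sigma\Big)=\int\Big(1-\tfrac12|W_k(t)-W_k(\nu)|^2\Big)d\sigma(t)\ge-\frac18.$$

On the other hand, $\overline{W_k(\nu)}W_k(\mu)=-1$. So $\|y-b_k\Gamma_k(\mu)\|\ge b_k/2$, which gives $H(S_\epsilon(\mu),S_\epsilon(\nu))\ge b_k/2$. We conclude that

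$$V(\epsilon)\ge\frac{b_k}2\Big\lfloor\frac1{\pi\lambda_k}\Big\rfloor\ge\frac{2^kb_k^3}{80\pi}\ge2^kr_k.\qquad\blacksquare$$

**Example 3.1.** Let $\alpha\ge0$. By Theorem 3.2, a lower bound of order

$$\frac1{\epsilon\,(\log(1/\epsilon))^\alpha},$$

valid for all small $\epsilon$, is possible for $L(\epsilon)$ in a Hilbert space exactly when $\alpha>1$. For $V(\epsilon)$ it is possible exactly when $\alpha>0$.

**Remark 3.4.** Theorem 2.2 does not extend to all Banach spaces. In the proof of Theorem 3.2(a), place $E_1$ in the $c_0$-sum of the spaces $Y_k$ and $E_2$ in their $\ell^1$-sum. The operator $g(\cdot,\mu)$ still maps the product boundedly into its dual, and compactness now requires only $a_k,b_k\to0$. With $a_k=b_k=8r_k^{1/3}$, the same proof gives $L\ge R$ for any nonincreasing $R$ with $\epsilon R(\epsilon)\to0$. Hence in general normed spaces, which are the setting of [13], the estimate $o(1/\epsilon)$ of Theorem 2.1 is optimal even for shortest paths.
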